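\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_\prec}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Two-sample extended empirical likelihood\\ beyond the convex hull threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Tsao (2013) extended the two-sample empirical likelihood to the full parameter space and studied it in fixed dimension. We calibrate their expansion factor by changing the signs of residuals at random. The resulting confidence region has asymptotically exact coverage, uniformly over dimensions $1\le d\le(1-\tau)N$, where $N$ is the total sample size and $\tau>0$ is any fixed number. We assume sample sizes of the same order, covariance matrices comparable up to logarithmic factors, a Poincar\'e inequality and bounded marginal densities. The last two conditions hold for all log-concave populations, symmetric or not. The result includes ratios $d/N$ above one half, where the true parameter lies outside the domain of the original empirical likelihood with probability tending to one. At such ratios no expansion factor fixed in advance can be exact, even for normal populations.
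\end{abstract}

\section{Introduction}

The empirical likelihood of Owen (1990) gives confidence regions whose shape is determined by the data. For the difference of two means, Jing (1995) and Liu et al.\ (2008) established its chi-square limit and Bartlett correction. Its regions cannot leave the difference of the two sample convex hulls, and constraints of this kind limit coverage (Tsao, 2004). Wu and Tsao (2013), following Tsao and Wu (2013), removed this mismatch between domain and parameter space by dilating each contour of the original empirical likelihood (OEL). They showed that their extended empirical likelihood (EEL) keeps the chi-square limit, and that a suitable expansion factor makes it second order accurate.

These theorems concern a fixed dimension $d$, where the true parameter belongs to the OEL domain with probability tending to one. They leave open whether domain expansion gives correct inference when the parameter is outside that domain. This is the typical situation once $d$ exceeds half the total sample size $N$. The simulations of Tsao and Wu (2013, Table 3) show what is at stake. For one normal sample of size 20 in dimension 10, the nominal 95\% OEL region covers with probability 0.23, and the recommended EEL region with probability 0.63.

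Existing limit theorems for the OEL in growing dimension stop well short of this range. For one sample, Hjort et al.\ (2009) allow $d=o(N^{1/3})$, Chen et al.\ (2009) approach $N^{1/2}$, and Shen and Xu (2026) reach $d=o\{(N/\log N)^{2/3}\}$ for sub-Gaussian data. Larger dimensions have been treated by adding a penalty or pseudo-observations (Lahiri and Mukhopadhyay, 2012; Chen et al., 2015; Cui et al., 2020). Those methods give valid tests under their assumptions, but they do not keep the OEL contours.

In this paper we show that domain expansion does solve the mismatch problem, provided that the expansion factor is estimated. Under conditions C1--C3 below, one calibration rule gives asymptotically exact coverage for all $d\le(1-\tau)N$. The dimension may exceed both sample sizes. The populations may be skewed, may have dependent coordinates and need not have the same shape. Their covariance matrices must be comparable up to logarithmic factors, but need not commute. The range of $d$ is the largest possible up to the margin $\tau$, because for $d>N-2$ every dilation of an OEL region has empty interior.

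The calibration is the wild bootstrap of Wu (1986) and Liu (1988) with random signs. Arlot et al.\ (2010) and Zinovev (2026) use sign changes of residuals in confidence regions for a mean. The validity of the method here is not automatic, since standard bootstraps can fail when $d$ is proportional to $N$ (El Karoui and Purdom, 2018) and sign changes erase skewness. In that regime the log-likelihood ratio has size $N$, whereas calibration requires its distribution to within $o(N^{1/2})$. First order universality results, such as that of Montanari and Saeed (2022), are not precise enough for this. Our proof uses the leave-one-out method (El Karoui, 2018), which Louart (2026) carried to second order under a Poincar\'e inequality, and Lindeberg's replacement method (Chatterjee, 2006). The main new step is a second round of replacements, applied to the error of the first round. That error is an odd function of the data, and the second round gains the missing factor $N^{-1/2}$.

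\section{Two-sample empirical likelihood}

Consider two independent random samples, $X_1,\dots,X_m$ distributed as $X$ and $Y_1,\dots,Y_n$ distributed as $Y$, both in $\R^d$. The means are $\mu_x,\mu_y$, and the covariance matrices $\Sigma_x,\Sigma_y$ are positive definite. Put
\[
N=m+n,\qquad \theta_0=\mu_y-\mu_x,\qquad \hat\theta=\bar Y-\bar X,\qquad V=\Sigma_x/m+\Sigma_y/n .
\]
The dimension and the populations may change with $N$. Fix $\tau\in(0,1/2)$, $\kappa>0$ and $\alpha\in(0,1)$. In the following conditions, $x$ stands for either of $\Sigma_x^{-1/2}(X-\mu_x)$ and $\Sigma_y^{-1/2}(Y-\mu_y)$.

\medskip
\noindent\emph{C1.} $\min(m,n)\ge\tau N$, $\ 1\le d\le(1-\tau)N$, and $(\log N)^{-\kappa}\Sigma_x\le\Sigma_y\le(\log N)^{\kappa}\Sigma_x$.

\smallskip
\noindent\emph{C2.} $x$ has a density, and for each unit vector $a$ the density of $a^Tx$ is at most $(\log N)^\kappa$.

\smallskip
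\noindent\emph{C3.} $\operatorname{Var}f(x)\le(\log N)^\kappa E|\nabla f(x)|^2$ for each locally Lipschitz function $f$.
\medskip

\noindent Condition C3 is a Poincar\'e inequality. Examples are given in Section 4.

With $p$ and $q$ ranging over probability vectors, the OEL log-likelihood ratio is
\[
l(\theta)=\inf\Big\{-2\sum_{i=1}^m\log(mp_i)-2\sum_{j=1}^n\log(nq_j):\ \sum_jq_jY_j-\sum_ip_iX_i=\theta\Big\}, \tag{1}
\]
where $\inf\emptyset=+\infty$. It is convex, being a partial minimum of a convex function under linear constraints. It has closed level sets and vanishes at $\hat\theta$. Under C2 and for $d\le N-2$, its domain $\Theta_n=\{l<\infty\}$ is almost surely a bounded open convex set, and $l$ tends to infinity at the boundary. The OEL region is $\mathcal C_{1-\alpha}=\{\theta:l(\theta)\le c_\alpha\}$, where $P(\chi^2_d\le c_\alpha)=1-\alpha$.

The size of the mismatch follows from a theorem of Wagner and Welzl (2001): the convex hull of $N$ independent points with a common density contains the origin with probability at most $P\{\mathrm{Bin}(N-1,1/2)\ge d\}$. If $\theta_0\in\Theta_n$, the origin is in the convex hull of the points $\mu_x-X_i$ and $Y_j-\mu_y$. Sample from the mixture of these two laws with weights $m/N$ and $n/N$. The component counts are $(m,n)$ with probability at least $1/(N+1)$. Hence, for any two populations with densities,
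\[
P(\theta_0\in\Theta_n)\le(N+1)\exp(-2\tau^2N)\qquad\text{if } d\ge(1/2+\tau)N. \tag{2}
\]
In this range no change of critical value, including the Bartlett correction, can repair the OEL.

\section{Two-sample extended empirical likelihood with a calibrated expansion factor}

Given an expansion factor $\gamma(N,\cdot)$, the composite similarity mapping of Tsao and Wu (2013) and the corresponding EEL are
\[
h_N^C(\theta)=\hat\theta+\gamma(N,l(\theta))(\theta-\hat\theta),\qquad l^*=l\circ(h_N^C)^{-1}.
\]
Wu and Tsao (2013) recommend $\gamma(N,l)=1+l/(2N)$, which they call EEL$_1$. To compare expansion factors, define the smallest dilation of the OEL region that reaches $\theta$,
\[
\Gamma(\theta)=\inf\big\{\gamma>0:\ l\big(\hat\theta+(\theta-\hat\theta)/\gamma\big)\le c_\alpha\big\}. \tag{3}
\]
Lemma 1 reduces the coverage of an EEL to the distribution of $\Gamma_0=\Gamma(\theta_0)$. Its first assertion is due to Wu and Tsao (2013) for their factor. All proofs are in the Appendix.

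\stm{Lemma 1.}\emph{Suppose that $\Theta_n$ is open and that $\gamma(N,\cdot)$ is positive, continuous, nondecreasing and unbounded. Then $h_N^C$ is a bijection from $\Theta_n$ to $\R^d$, and}
\[
\{\theta:l^*(\theta)\le c_\alpha\}=\hat\theta+\gamma(N,c_\alpha)(\mathcal C_{1-\alpha}-\hat\theta)=\{\theta:\Gamma(\theta)\le\gamma(N,c_\alpha)\}.
\]

The ideal value of $\gamma(N,c_\alpha)$ is therefore the $(1-\alpha)$ quantile of $H(\gamma)=P(\Gamma_0\le\gamma)$. To estimate it, let $\eps_1,\dots,\eps_N$ be independent uniform signs, independent of the data. Let $\Gamma^\dagger$ be the value of (3) at $\theta=0$ for the two samples
\[
\eps_i(X_i-\bar X),\quad i\le m,\qquad\qquad \eps_{m+j}(Y_j-\bar Y),\quad j\le n .
\]
Put $\hat H(\gamma)=P(\Gamma^\dagger\le\gamma\mid\text{data})$ and $\hat\gamma=\inf\{\gamma>0:\hat H(\gamma)\ge1-\alpha\}$. If this infimum is zero or infinite, put $\hat\gamma=1$. The calibrated EEL uses the expansion factor
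\[
\gamma(N,l)=\hat\gamma\;\frac{1+l/(2N)}{1+c_\alpha/(2N)}. \tag{4}
\]
Its confidence region is $\mathcal C^*_{1-\alpha}=\hat\theta+\hat\gamma(\mathcal C_{1-\alpha}-\hat\theta)$. This region is affine equivariant, is not randomized, and has exactly the centre and shape of the OEL region. Theorem 1 shows that the sign changes reproduce the distribution of $\Gamma_0$ without any symmetry of the populations.

\stm{Theorem 1.}\emph{There is an $N_0=N_0(\tau,\kappa,\alpha)$ such that, under C1--C3, for all $N\ge N_0$ and all $\gamma>0$,}
\[
E|\hat H(\gamma)-H(\gamma)|\le N^{-1/100}\qquad\text{and}\qquad P(\Gamma_0=\gamma)\le N^{-1/100}.
\]

Theorem 2 is our main result. Besides the coverage, it compares $\hat\gamma$ with the factor one would use if $H$ were known, and it bounds the width of the region. We write $H^{-1}$ for the quantile function of $H$.

\stm{Theorem 2.}\emph{Let $s_N=N^{-1/200}$. There are constants $N_0$ and $C$, depending only on $(\tau,\kappa,\alpha)$, such that the following hold under C1--C3 for all $N\ge N_0$.}

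\emph{(i) The coverage probability satisfies}
\[
\big|P(\theta_0\in\mathcal C^*_{1-\alpha})-(1-\alpha)\big|\le5s_N .
\]

\emph{(ii) With probability at least $1-2s_N$,}
\[
H^{-1}(1-\alpha-2s_N)\le\hat\gamma\le H^{-1}(1-\alpha+2s_N).
\]

\emph{(iii) For each fixed $a\in\R^d$, with probability at least $1-3s_N$,}
\[
\sup\{|a^T(\theta-\hat\theta)|:\theta\in\mathcal C^*_{1-\alpha}\}\le(\log N)^C(c_\alpha\,a^TVa)^{1/2}.
\]

Apart from the logarithmic factor, the bound in (iii) is the half-width of the chi-square ellipsoid with known covariance matrices. For $(1/2+\tau)N\le d\le(1-\tau)N$, inequality (2) and part (i) show that the region covers $\theta_0$ at the nominal rate although $l(\theta_0)=\infty$ with probability tending to one. Theorem 3 shows that the factor has to be estimated in this range.

\stm{Theorem 3.}\emph{Fix $\varrho\in(1/2,1)$. Let $m=n$, $d=\lfloor\varrho N\rfloor$, $X\sim N(0,\sigma^2I)$ and $Y\sim N(0,I)$. There is a constant $C=C(\varrho)\ge1$ such that, as $N\to\infty$,}
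\[
P(\Gamma_0\le C)\to1\ \text{ if }\sigma=1,\qquad P\{\Gamma_0\ge1/(C\sigma)\}\to1\ \text{ for each fixed }\sigma\in(0,1/C].
\]
\emph{Consequently, if $\gamma(N,c_\alpha)$ depends only on $(m,n,d,\alpha)$, the larger of the coverage errors at $\sigma=1$ and $\sigma=1/(2C^2)$ is at least $\min(\alpha,1-\alpha)-o(1)$. At the second value of $\sigma$, the coverage of EEL$_1$ tends to zero.}

\section{Examples}

\stm{Example 1: log-concave populations.}A log-concave density on the line with unit variance is bounded by one. Klartag (2023) proved that a log-concave law on $\R^d$ with identity covariance has Poincar\'e constant at most $C\log(d+1)$. Thus C2 and C3 hold with $\kappa=2$ for large $N$, and Theorem 2 applies to \emph{every} pair of log-concave populations satisfying C1. This includes uniform laws on arbitrary convex bodies. It also includes the $d$-dimensional version of Example 2 of Wu and Tsao (2013), with $\chi^2_3$ coordinates in one population and exponential coordinates in the other.

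\stm{Example 2: independent components.}Let each population be an invertible affine image of a vector of independent standardized variables with uniformly bounded densities and Poincar\'e constants. A fixed finite mixture of nondegenerate normal laws is an admissible component. Then C3 holds by tensorization, and C2 holds by the bound on marginal densities of Rudelson and Vershynin (2015). Multimodal populations are therefore allowed.

\medskip
Each value of $1/\Gamma^\dagger$ is the optimum of one convex program. Replacing $\hat H$ by an average over $B$ random sign vectors adds at most $B^{-1/2}$ to the first bound of Theorem 1, so the coverage still tends to $1-\alpha$ when $B\to\infty$.

The results have some limits. Condition C3 implies exponential tails, and C2 excludes $\chi^2_1$ coordinates. The factor (4) is calibrated for one level at a time. The exponents serve to show uniformity and are not a guide to small-sample accuracy, which we have not studied. For fixed $d$ they do not compete with the second order bound of Wu and Tsao (2013).

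\section*{Appendix: proofs}

\noindent\emph{Proof of Lemma 1.} On each ray from $\hat\theta$, the function $l$ increases continuously from $0$ to $\infty$ over a bounded interval. Hence $|h_N^C(\theta)-\hat\theta|$ increases strictly and continuously from $0$ to $\infty$. The point of the ray with $l=c_\alpha$ is dilated by $\gamma(N,c_\alpha)$. All the assertions follow. \eop

\subsection*{A.1. Notation and standard tools}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. All bounds are for large $N$ and are uniform under C1--C3. The letter $C$ denotes a constant and $\Lambda$ a constant power of $\log N$. Both may change from line to line.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec a$, or $A=\Op(a)$, if for every $p\ge1$ and $\zeta>0$ we have $\|\,|A|\,\|_p\le N^\zeta a$ for large $N$. Such bounds can be added, multiplied and maximized over polynomially many terms. They imply $|A|\le N^\zeta a$ w.o.p. Put
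\[
\eta=N^{-1/2},\qquad \omega=\sqrt d/N,\qquad\text{so that}\quad \eta^2\le\omega=\eta\sqrt{d/N}\le\eta .
\]

Define $Z_i=\sqrt N\,V^{-1/2}(\mu_x-X_i)/m$ and $Z_{m+j}=\sqrt N\,V^{-1/2}(Y_j-\mu_y)/n$. These vectors are independent and centred. Their covariance matrices satisfy $\sum_i\Sigma_i=NI$ and $I/\Lambda\le\Sigma_i\le I/\tau$. Their Poincar\'e constants and one-dimensional marginal densities are at most $\Lambda$. The same holds for $\eps Z=(\eps_iZ_i)$ with any fixed signs. Let $\rho(u)=u-\log(1+u)$ for $u>-1$. Substituting $p_i=(1+u_i)/m$ and $q_j=(1+u_{m+j})/n$ in (1) gives
\[
\tfrac12\,l\big(\hat\theta+t(\theta_0-\hat\theta)\big)=L_t(Z):=\inf\Big\{\sum_i\rho(u_i):\ \sum_i(t+u_i)Z_i=0,\ \sum_{i\le m}u_i=\sum_{i>m}u_i=0\Big\}.
\]
The function $L_t$ is nondecreasing in $t\ge0$. Let $\bar Z_1,\bar Z_2$ be the two sample means, and put $Z_i^\dagger=\eps_i(Z_i-\bar Z_k)$ for $i$ in sample $k$. For $t=1/\gamma$,
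\[
\{\Gamma_0\le\gamma\}=\{L_t(Z)\le c_\alpha/2\},\qquad\{\Gamma^\dagger\le\gamma\}=\{L_t(Z^\dagger)\le c_\alpha/2\}.
\]
Since $\rho(u)\ge\min(u^2,|u|)/4$,
\[
\textstyle\sum_i\rho(u_i)\le Cd\quad\text{implies}\quad|u|_1\le C\sqrt{Nd}. \tag{A.1}
\]

The Poincar\'e inequality tensorizes and has the standard moment form
\[
\|\,|f(Z)-Ef(Z)|\,\|_p\le p\Lambda\,\|\,|\nabla f(Z)|\,\|_p,\qquad p\ge2 . \tag{A.2}
\]
Here $f$ may be vector valued: apply the scalar form to $|f-Ef|$ and the case $p=2$ to each coordinate. In particular, a real 1-Lipschitz function is within $\Lambda$ of its mean w.o.p.

Let $x$ have the law of some $\pm Z_i$, with covariance $\Sigma$. A subscript on $E$ or $\sd$ indicates the variable being integrated. By (A.2), $|Rx|\prec|R|$ for a fixed matrix $R$, and $\sd(x^TRx)\le\Lambda|R|$. By duality, for every square integrable $f$,
\[
|E_x\{f(x)x\}|+|E_x\{f(x)(xx^T-\Sigma)\}|\le\Lambda\sd_xf(x). \tag{A.3}
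\]
Thus the third moment tensor of $x$ has Frobenius norm at most $\Lambda\sqrt d$. If $y$ is another such vector, independent of $x$, and $R$ is fixed, then
\[
E_y(y^TRx)^3\prec d\|R\|^3 . \tag{A.4}
\]
Indeed, the mean of the left side is at most $\Lambda d\|R\|^3$ in absolute value, by the Cauchy--Schwarz inequality for the two tensors. Its gradient in $x$ has norm at most $\Lambda\|R\|\,|Rx|^2$, so (A.2) applies.

Finally, let $A$ be a function of independent variables, and let $A^{(j)}$ be free of the $j$th variable. Burkholder's inequality gives
\[
\|A-EA\|_p\le C_p\Big(\sum_j\|A-A^{(j)}\|_p^2\Big)^{1/2},\qquad p\ge2. \tag{A.5}
\]

In Sections A.2--A.5 we assume $d\ge N^{1/4}$. Lemmas A1--A6 hold with $Z$ replaced by $\eps Z$, uniformly over fixed sign vectors. Lemmas A1, A3 and A5 also hold after deleting a bounded number of observations. The proofs are the same in all these cases.

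\subsection*{A.2. The constraints}

Divide the indices into at most four fixed cells, each of size at least $\tau N/3$. Let $U_i$ be $Z_i$ followed by the indicator vector of its cell, and let $\U$ have columns $U_i$. Except in Lemma A8, the cells are the two samples. Put $\nu=\tau/8$. Let $s_*$ be the infimum, over unit vectors $\beta$, of the $\lceil\nu N\rceil$th largest of the numbers $|\beta^TU_i|$. The next proof is a net argument of a familiar kind (Litvak et al., 2005).

\stm{Lemma A1.}\emph{We have $\|\U\|\prec\sqrt N$ and $1/s_*\prec1$. Moreover, w.o.p., $\|\U\|\le\Lambda\sqrt N$, $s_*\ge1/\Lambda$, and every vector $z$ equals $\U y$ for some $y$ with $|y|_\infty\le\Lambda|z|/N$.}

\pf W.o.p.\ $\max|U_i|\le\Lambda\sqrt d$. Truncation and the matrix Chernoff inequality (Tropp, 2012) give $\|\U\|\le\Lambda\sqrt N$ w.o.p. The moment bound follows because $\|\U\|\le|\U|\prec N$.

Let $R\ge1$ and $\delta<1/6$, and suppose $\|\U\|\le R\sqrt N$. Write a unit vector as $\beta=(\lambda,a)$ with $\lambda\in\R^d$. If $|\lambda|\le\nu/(6R)$, then some coordinate of $a$ exceeds $1/3$ in absolute value, and at most $\nu^2N$ indices have $|\lambda^TZ_i|\ge1/6$. More than $\nu N$ indices then have $|\beta^TU_i|\ge1/6$.

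Cover the remaining unit vectors by a net of mesh $\delta\sqrt\nu/R$, chosen among them. It needs at most $(CR/\delta)^{(1-4\nu)N}$ points. If fewer than $\nu N$ of the $|\beta^TU_i|$ reach $\delta$, then the nearest net point $\beta_0$ has $|\beta_0^TU_i|\le2\delta$ for at least $(1-3\nu)N$ indices. By C2, each of these independent events has probability at most $\Lambda R\delta$. A union bound over net points and sets of indices gives
\[
P(s_*<\delta)\le P(\|\U\|>R\sqrt N)+(\Lambda R^2\delta^\nu)^N. \tag{A.6}
\]
Taking $R=\Lambda$ gives $s_*\ge1/\Lambda$ w.o.p., and taking $R=\delta^{-\nu/4}$ gives $1/s_*\prec1$. The image of $[-1,1]^N$ under $\U$ has support function $|\U^T\beta|_1\ge\nu Ns_*|\beta|$. It therefore contains the ball of radius $\nu Ns_*$. \eop

\stm{Lemma A2.}\emph{There is a fixed power $\Lambda_1$ of $\log N$ such that, w.o.p., $L_{1/\Lambda_1}(Z)\le d/4$ and $L_{\Lambda_1}(Z)>d$.}

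\pf Let $S=\sum Z_i$. By (A.2), w.o.p.\ $\frac12\sqrt{Nd}\le|S|\le2\sqrt{Nd}$. Conditioning on $S-Z_i$ also gives $\max_i|Z_i^TS|\le\Lambda\sqrt{Nd}$. Lemma A1 provides $u$ with $\U u=(-tS,0)$ and $|u|_\infty\le\Lambda t\sqrt{d/N}$. So $L_t\le\Lambda t^2d$ whenever $t\le1/\Lambda$. Conversely, if $L_t\le d$, then (A.1) gives $t|S|^2=-\sum u_iZ_i^TS\le\Lambda Nd$, so $t\le\Lambda$. \eop

\subsection*{A.3. A smooth version of the likelihood}

Let $K=\exp(\sqrt{\log N})$. This is $N^{o(1)}$, but it eventually exceeds every $\Lambda$. Choose a smooth nondecreasing $\chi_K:\R\to[1/(2K),2K]$ that equals the identity on $[1/K,K]$ and whose $s$th derivative is bounded by $C_sK^s$. Define $\tilde\rho$ by
\[
\tilde\rho(0)=\tilde\rho'(0)=0,\qquad\tilde\rho''(u)=\chi_K(1+u)^{-2}.
\]
Then $\tilde\rho(u)=\rho(u)$ when $1/K\le1+u\le K$. Fix $t\in[0,\Lambda_1+1]$, and let $F=F_t(Z)$ be $L_t(Z)$ with $\rho$ replaced by $\tilde\rho$. With $b=(0,tm,tn)\in\R^{d+2}$ and $\psi(r)=\sup_v\{rv-\tilde\rho(v-t)\}$, convex duality gives
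\[
F=\min\Big\{\sum_i\tilde\rho(v_i-t):\U v=b\Big\}=\max_\beta\Big\{\beta^Tb-\sum_i\psi(\beta^TU_i)\Big\}.
\]
From now on $v$ and $\beta=(\lambda,a)$ denote the optimizers, and
\[
r_i=\beta^TU_i,\quad v_i=\psi'(r_i),\quad u_i=v_i-t,\quad w_i=1+u_i,\quad M=\Big\{\sum_i\psi''(r_i)U_iU_i^T\Big\}^{-1}.
\]
Note that $r_i=\tilde\rho'(u_i)$ and $\psi''(r_i)=\chi_K(w_i)^2$. When observations are deleted, $b$ is kept fixed. These quantities are smooth in $Z$ wherever $\U$ has full row rank. Inequality (A.2) applies to them by cutting off near the rank-deficient matrices. The cutoff error vanishes in the limit because $1/s_*$ has arbitrarily high moments for large $N$.

Call a deterministic smooth function \emph{tame} if it and each of its derivatives are bounded by $N^{o(1)}$ times a fixed polynomial in the absolute values of its arguments. For $h\ge0$ put
\[
\varphi(\xi,h)=\min_s\{\tilde\rho(s-t)-s\xi+s^2h/2\},
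\]
and let $\bar v(\xi,h)$ be the minimizer. The functions $\psi$, $\varphi$ and $\bar v$ are tame. Also $\varphi(0,0)=0$, $\varphi_\xi=-\bar v$ and $1/(4K^2+h)\le\bar v_\xi\le4K^2$.

Fix an index $j$, write $U=U_j$, and use a superscript minus for quantities computed without observation $j$. With products of vectors taken entrywise and derivatives of $\psi$ evaluated at $r^-$, put
\[
\xi=U^T\beta^-,\quad h=U^TM^-U,\quad B=M^-\U^-,\quad \pi_1=-M^-U,\quad q=-B^TU,
\]
\[
\pi_2=-\tfrac12B(\psi'''q^2),\qquad c_3=\sum_{k\ne j}\psi'''(r_k^-)q_k^3=2U^T\pi_2 .
\]
Also put $\tilde M=\{\sum_{k\ne j}\psi''(r_k)U_kU_k^T\}^{-1}$, where the $r_k$ are those of the problem that includes $j$. Then
\[
M=\tilde M-\varkappa\tilde MUU^T\tilde M,\qquad\varkappa=\psi''(r_j)/\{1+\psi''(r_j)U^T\tilde MU\}. \tag{A.7}
\]

\stm{Lemma A3.}\emph{(i) $|\beta|\prec\sqrt{d/N}$, $\|M\|\prec\eta^2$ and $|v|_\infty+|r|_\infty\prec1$. The derivatives of $\beta$ and $r$ with respect to $Z$ have operator norms $\Op(\eta)$ and $\Op(1)$.}

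\emph{(ii) $|\pi_1|+|q|_\infty+|c_3|+|h-Eh|\prec\omega$, $|q|\prec1$ and $|\pi_2|\prec\eta^2$. Moreover,}
\[
\beta=\beta^-+v_j\pi_1+v_j^2\pi_2+\Op(\eta^3), \tag{A.8}
\]
\[
r_j=\xi-v_jh+\Op(\eta),\qquad v_j=\bar v(\xi,h)+\Op(\eta), \tag{A.9}
\]
\[
F-F^-=\varphi(\xi,h)-\tfrac16\bar v(\xi,h)^3c_3+\Op(\eta^2)\prec\sqrt{d/N}. \tag{A.10}
\]

\emph{(iii) $\|\tilde M-M^-\|\prec\eta^3$, and in Frobenius norm}
\[
\tilde M=M_0+v_jM_1+v_j^2M_2+\Op(\eta^4),\qquad M_0=M^-.
\]
\emph{Here $M_s$ is a homogeneous polynomial of degree $s$ in $U$, with coefficients free of $Z_j$. It satisfies $|M_s|\prec\eta^{s+1}$, and its derivative in $U$ has operator norm $\Op(\eta^{s+2})$.}

\pf (i) The dual objective is strongly concave with modulus at least $\nu Ns_*^2/(4K^2)$. Its gradient at zero is $b-t\sum U_i\prec\sqrt{Nd}$. This bounds $\beta$ and $M$.

Let $J(s)$ and $\beta(s)$ be the value and the dual optimizer of the problem without $j$, with $b$ replaced by $b-sU$. Then $J$ is convex, $J'(s)=-U^T\beta(s)$, $\beta=\beta(v_j)$, and
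\[
F=\min_s\{J(s)+\tilde\rho(s-t)\},
\]
with minimizer $v_j$. Strong convexity gives $|v_j|\le4K^2|\tilde\rho'(-t)-\xi|\prec1$, and hence $r_j\prec1$. Differentiating $\U v=b$ gives
\[
\mathrm d\beta=-M\{(\mathrm d\U)v+\U\diag(\psi''(r))(\mathrm d\U)^T\beta\},\qquad \mathrm dr=(\mathrm d\U)^T\beta+\U^T\mathrm d\beta,
\]
which proves the derivative bounds.

(ii) We have $\|B\|\prec\eta$. Each column of $B$ has norm $\Op(\omega)$ and is independent of $U$. This gives the bounds on $\pi_1$, $q$ and $\pi_2$, and $c_3\prec N\omega^3\le\omega$. Next,
\[
\mathrm dh=-2\pi_1^T\mathrm dU-2\sum_k\psi''(r_k^-)q_k\,\pi_1^T\mathrm dU_k-\sum_k\psi'''(r_k^-)q_k^2\,\mathrm dr_k^- .
\]
So $|\nabla h|\prec\omega$, and (A.2) bounds $h-Eh$.

Insert $\beta^-+s\pi_1+s^2\pi_2$ into the equation $\sum_{k\ne j}\psi'(\beta(s)^TU_k)U_k=b-sU$. The terms of order $s$ and $s^2$ cancel. Put $\tilde q=(\U^-)^T\pi_2\prec\eta$. The residual has the form $\U^-e$, where, up to a polynomial factor in $|s|$,
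\[
|e|\prec|q|_\infty|\tilde q|+|\tilde q|^2+(|q|_\infty+|\tilde q|)^2(|q|+|\tilde q|)\prec\eta^2 .
\]
Strong concavity gives $\beta(s)=\beta^-+s\pi_1+s^2\pi_2+\Op(\eta^3)$, simultaneously for all $s$ with the same polynomial factor. This proves (A.8) and (A.9). Integrating $J'$ gives
\[
J(s)-F^-=-s\xi+s^2h/2-s^3c_3/6+\Op(\eta^2).
\]
Since $v_j-\bar v\prec\eta$ and $c_3\prec\eta$, expansion about $s=\bar v$ yields (A.10). The last bound there uses $\varphi(0,0)=0$, $\xi\prec\sqrt{d/N}$ and $h\prec d/N$.

(iii) We have $\tilde M^{-1}=(M^-)^{-1}+\U^-D(\U^-)^T$ with $D=\diag\{\psi''(r_k)-\psi''(r_k^-)\}$. By (A.8),
\[
D=v_jD_1+v_j^2D_2+\Op(\eta^2),\qquad D_1=\diag(\psi'''q),\quad D_2=\diag(\psi'''\tilde q+\tfrac12\psi''''q^2).
\]
Here $|D_1|\prec1$, $\|D_1\|\prec\eta$ and $|D_2|\prec\eta$. The derivatives in $U$ of $q$, $\pi_2$, $D_1$ and $D_2$ have operator norms $\Op(\eta)$, $\Op(\eta^3)$, $\Op(\eta)$ and $\Op(\eta^2)$. Let $\Pi=(\U^-)^TB$, so that $\|\Pi\|\prec1$. The resolvent identity gives the claims with
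\[
M_1=-BD_1B^T,\qquad M_2=-BD_2B^T+BD_1\Pi D_1B^T .
\]
Its third order remainder has Frobenius norm $\Op(\eta^2)\|D\|^2|D|\prec\eta^4$. \eop

Let $\bar a$ be the mean of the intercept of $\beta^-$ belonging to the sample of $j$, and let $\bar h=Eh$. Neither changes when $Z_j$ is replaced by $-Z_j$. By Lemma A3 and (A.2), every tame $k$ satisfies
\[
k(\xi,h)=k(\bar a+Z_j^T\lambda^-,\bar h)+\Op(\eta). \tag{A.11}
\]
Since $U^T\tilde MU=h+\Op(\eta)$, each of $v_j$, $v_j^2$ and $\varkappa$ is a tame function of $Z_j^T\lambda^-$ up to an error $\Op(\eta)$.

\stm{Lemma A4.}\emph{W.o.p., if $F\le2d$ then $1/\Lambda\le w_i\le\Lambda$ for all $i$, and $F=L_t(Z)$.}

\pf We must obtain bounds that do not involve $K$. Suppose $\sum\tilde\rho(u_k)\le2d$. For a large constant $C_1$, all but at most $\min(\nu N,d)/2$ indices satisfy $1/C_1\le w_k\le C_1$. Call these indices good. For them $r_k^2\le C\tilde\rho(u_k)$ and $C_1^{-2}\le\psi''(r_k)\le C_1^2$. For each vector $z$, at least $\nu N/2$ good indices have $|z^TU_k|\ge s_*|z|$. Hence, w.o.p.\ and for every $j$,
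\[
|\beta|\le\Lambda\sqrt{d/N},\qquad\|\tilde M\|\le\Lambda/N .
\]
By Lemma A3 the same bounds hold for $\beta^-$ and $M^-$. Since $U$ is independent of $\beta^-$, w.o.p.\ $|\xi|\le\Lambda\sqrt{d/N}$ and $h\le\Lambda$.

The indices that are not good contribute a matrix of rank at most $d/2$ to $\tilde M^{-1}$. So $\tilde M$ has at least $d/2+2$ eigenvalues above $1/(\Lambda N)$, and its leading $d\times d$ block has trace at least $d/(\Lambda N)$. The same trace bound holds for $M^-$ by Lemma A3(iii). Thus $E_{Z_j}h\ge d/(\Lambda N)$. As $h-E_{Z_j}h\prec\omega$ and $d\ge N^{1/4}$, w.o.p.\ $h\ge d/(\Lambda N)$.

If $w_j\ge2$, then $r_j\ge1/2$ and $v_j>0$, so (A.9) gives
\[
1/4+v_jh\le\Lambda\sqrt{d/N}.
\]
This forces $d/N\ge1/\Lambda$, and then $v_j\le\Lambda$. If $w_j\le1$, then $v_j\le t$, so (A.9) gives $-r_j\le\Lambda$. The increasing function $w\mapsto\tilde\rho'(w-1)$ equals $1-1/w$ on $[1/K,K]$, so $w_j\ge1/\Lambda$. All weights therefore lie where $\tilde\rho=\rho$, and they satisfy the optimality conditions for $L_t$. \eop

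\subsection*{A.4. The effect of skewness}

Write $\Delta_xf=\frac12E_x\{f(x)-f(-x)\}$. The next lemma says that a new observation is nearly symmetric in the random direction $\lambda$. Bobkov et al.\ (2020) use the Poincar\'e inequality for related estimates in uniformly distributed directions.

\stm{Lemma A5.}\emph{Let $x$ be independent of $Z$ and have the law of some $\pm Z_i$. Let $g$ be odd and tame, and put $G(z)=E_xg(z^Tx)$. Then $G(\lambda)\prec\omega$, $|\nabla G(\lambda)|\prec\eta$ and $|\nabla^2G(\lambda)|\prec1$. In particular, every tame $k$ satisfies}
\[
\Delta_xk(\lambda^Tx)\prec\omega,\qquad\Delta_x\{k(\lambda^Tx)x\}\prec\eta . \tag{A.12}
\]

\pf Suppose $z$ is independent of $x$, $|z|\prec1$ and $\|Ezz^T\|\prec\eta^2$. For tame $k$, the gradient of $E_zk(z^Tx)$ is $E_z\{k'(z^Tx)z\}\prec\eta$ by the Cauchy--Schwarz inequality. So
\[
\sd_xE_zk(z^Tx)\prec\eta . \tag{A.13}
\]

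We first show that $\bar\lambda=E\lambda\prec\eta$. Let $z_j=\lambda^--E\lambda^-$, computed without $j$. By (A.2), $\|Ez_jz_j^T\|\prec\eta^2$. By (A.8), (A.9) and (A.11),
\[
v_j=k_j(Z_j^Tz_j+Z_j^T\bar\lambda)+\Op(\eta),
\]
where $k_j$ is tame and $k_j'\ge N^{-o(1)}$. Since $Z_j$ is centred, (A.13) gives $|E\{k_j(Z_j^Tz_j)Z_j^T\bar\lambda\}|\le N^{o(1)}\eta|\bar\lambda|$. The constraint $\sum v_jZ_j=0$ now yields
\[
0=\sum_jE(v_jZ_j^T\bar\lambda)\ge N^{1-o(1)}|\bar\lambda|^2-N^{1+o(1)}\eta|\bar\lambda| .
\]
Hence $\bar\lambda\prec\eta$ and $\|E\lambda\lambda^T\|\prec\eta^2$, so (A.13) applies to $\lambda$. For a fixed symmetric $R$ with $|R|=1$, two applications of (A.2) give $|R\lambda|\prec\eta$ and $\sd(\lambda^TR\lambda)\prec\eta^2$.

Put $\bar g(x)=E_\lambda g(\lambda^Tx)$. Its Hessian is
\[
\nabla^2\bar g(x)=\operatorname{Cov}_\lambda\{g''(\lambda^Tx),\lambda\lambda^T\}+E_\lambda g''(\lambda^Tx)\,E\lambda\lambda^T .
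\]
The first term is $\Op(\eta^2)$ in Frobenius norm, by the bound on $\sd(\lambda^TR\lambda)$. By (A.13), the second is within $\Op(\eta^3\sqrt d)$ of its mean in $L^2$. So $\nabla^2\bar g(x)$ is within $\Op(\eta^2)$ of its mean in $L^2$.

Let $x'$ be an independent copy of $x$, and put $x_s=x\cos s-x'\sin s$. This vector satisfies the same Poincar\'e inequality, so the last bound holds for it too. The derivative $\dot x_s$ is centred and uncorrelated with $x_s$. With $R_s=E\nabla^2\bar g(x_s)$, inequality (A.2) gives
\[
\frac{\mathrm d}{\mathrm ds}E\bar g(x_s)=E\big[\{\nabla\bar g(x_s)-E\nabla\bar g(x_s)-R_sx_s\}^T\dot x_s\big]\prec\eta^2\sqrt d=\omega .
\]
Integrate over $[0,\pi/2]$. As $\bar g$ is odd, we obtain $EG(\lambda)=E\bar g(x)\prec\omega$. By (A.3) and (A.2), $|\nabla G(\lambda)|\le\Lambda\sd_xg'(\lambda^Tx)\prec\sqrt{d/N}$. Hence $G(\lambda)-EG(\lambda)\prec\eta\sqrt{d/N}=\omega$, which proves the first bound.

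Next, $\nabla^2G=\Sigma E_xg''(\lambda^Tx)+E_x\{g''(\lambda^Tx)(xx^T-\Sigma)\}$. The first bound, applied to $g''$, and (A.3) give $|\nabla^2G|\prec\sqrt d\,\omega+1\le2$. Therefore $\nabla G-E\nabla G\prec\eta$. Finally, $E\nabla G=E_x\{xE_\lambda g'(\lambda^Tx)\}\prec\eta$ by (A.3) and (A.13). For (A.12), take $g$ to be the odd part of $k$, and then the odd antiderivative of its even part. \eop

Lemmas A3 and A5 show that one sign change alters $EF$ by $\Op(\eta)$. Summed over all observations, this bound is at least as large as the fluctuations of $F$. Lemma A6 improves it by a factor $\eta$.

\stm{Lemma A6.}\emph{For every $i$, $\Delta_{Z_i}F\prec\eta^2$.}

\pf Write $x=Z_i$, with covariance $\Sigma$. In this proof $\beta$ and $M$ refer to the array without $i$. Vectors in $\R^d$ and $d\times d$ matrices are padded with zeros to dimension $d+2$.

\emph{Step 1: reduction to an odd statistic.} We apply $\Delta_x$ to (A.10). The gradient of $c_3$ in $x$ has norm at most $6|\pi_2|$, so $c_3(\pm x)=E_xc_3(\pm x)+\Op(\eta^2)$. The two means differ by at most
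\[
N^{o(1)}\sum_{k\ne i}|E_x(x^TMU_k)^3| .
\]
Delete $k$ as well. By (A.7) and Lemma A3(iii), $MU_k$ is a scalar in $(0,1]$ times $M^-Z_k+\Op(\eta^2)$, and $M^-Z_k\prec\eta$. Since $M^-$ is independent of $Z_k$, (A.4) shows that each summand is $\Op(\eta^4)$. Thus $c_3(x)$ and $c_3(-x)$ are both within $\Op(\eta^2)$ of one quantity of size $\Op(\eta)$ that is free of $x$. By (A.11) and (A.12), $\Delta_x(\bar v^3c_3)\prec\eta^2$.

Next, $h=\tr(M\Sigma)+\langle M,xx^T-\Sigma\rangle+\Op(\eta^2)$, where the second term is even in $x$ and is $\Op(\eta)$. Expand $\varphi(\xi,h)$ to first order about $(\bar a+\beta^Tx,\bar h)$. The remainder is $\Op(\eta^2)$. The deviations of the intercept from $\bar a$ and of $\tr(M\Sigma)$ from $\bar h$ are $\Op(\eta)$ and free of $x$. By (A.12), they contribute $\Op(\eta^2)$ after $\Delta_x$ is applied. Let $g$ and $k$ be the odd parts of $\varphi(\bar a+\cdot,\bar h)$ and $\varphi_h(\bar a+\cdot,\bar h)$. We have shown that $\Delta_xF=T+\Op(\eta^2)$, where
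\[
T=G(\beta)+\langle M,W(\beta)\rangle,\qquad G(\beta)=E_xg(\beta^Tx),\qquad W(\beta)=E_x\{k(\beta^Tx)(xx^T-\Sigma)\}.
\]
Now hold $g$, $k$ and the law of $x$ fixed, and regard $T$ as a function of the other observations. Reversing all their signs reverses $\lambda$ and preserves the leading block of $M$. Hence $T(-Z)=-T(Z)$.

\emph{Step 2: deleting a second observation.} Delete $j\ne i$, write $y=Z_j$, and use the notation of Lemma A3 for this deletion. We claim that
\[
T-T^-=v_j\,z^TU+v_j^2A_1(U)+\varkappa A_2(U)+\Op(\eta^4), \tag{A.14}
\]
where $|z|\prec\eta^3$, the $A_s$ are quadratic forms with $|\nabla A_s(U)|\prec\eta^4$, and $z$ and the coefficients of the $A_s$ are free of $y$.

We first dispose of cubic terms. For tame $f$,
\[
E_x\{f(x^T\beta^-)(x^T\pi_1)^3\}\prec\eta^4 . \tag{A.15}
\]
To see this, replace $\pi_1$ by $-M^-y$, at a cost of $\Op(\eta^4)$. The mean of the resulting expression over $y$ is $\Op(d\eta^6)$ by (A.4). Its gradient in $y$ is $\Op(1)\|M^-\|\,|M^-y|^2\prec\eta^4$. So (A.15) follows from (A.2).

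By (A.3), the derivatives of $G$ and $W$ of each fixed order are multilinear maps of norm $\Op(1)$ on the segment from $\beta^-$ to $\beta$. Here the values of $W$ carry the Frobenius norm. Below, derivatives are evaluated at $\beta^-$, and $W_0=W(\beta^-)$. Lemma A5, (A.3) and the independence of $y$ give
\[
|\nabla G|\prec\eta,\qquad|\nabla^2G\,\pi_1|+|W_0\pi_1|\prec\eta^2 , \tag{A.16}
\]
because $\nabla^2G\,M^-$ and $W_0M^-$ have Frobenius norm $\Op(\eta^2)$. A third order expansion, together with (A.8), (A.15) and (A.16), gives
\[
G(\beta)-G(\beta^-)=v_j\nabla G^T\pi_1+v_j^2\big(\nabla G^T\pi_2+\tfrac12\pi_1^T\nabla^2G\,\pi_1\big)+\Op(\eta^4).
\]
The derivatives of $\pi_1$ and $\pi_2$ in $U$ have norms $\Op(\eta^2)$ and $\Op(\eta^3)$, so these terms have the form required in (A.14).

Similarly, $W(\beta)=W_0+v_jW_1+v_j^2W_2+\Op(\eta^3)$, where
\[
W_1=\nabla W[\pi_1],\qquad W_2=\nabla W[\pi_2]+\tfrac12\nabla^2W[\pi_1,\pi_1].
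\]
We have $|W_s|\prec\eta^s$, and the derivative of $W_s$ in $U$ has norm $\Op(\eta^{s+1})$. By Lemma A3(iii),
\[
\langle\tilde M,W(\beta)\rangle=\sum_{s+s'\le2}v_j^{s+s'}\langle M_s,W_{s'}\rangle+\Op(\eta^4).
\]
The term $\langle M_s,W_{s'}\rangle$ is a form of degree $s+s'$ in $U$ with gradient $\Op(\eta^{s+s'+2})$, again as required.

It remains to treat the rank one term in (A.7). Since $\tilde MU=-\pi_1+\Op(\eta^2)$ and $|W(\beta)\pi_1|\prec\eta^2$,
\[
(\tilde MU)^TW(\beta)\tilde MU=\pi_1^TW_0\pi_1+v_j\pi_1^TW_1\pi_1+\Op(\eta^4).
\]
The first term is a quadratic form with gradient $\Op(\eta^4)$, by (A.16). For the second,
\[
\pi_1^TW_1\pi_1=E_x\{k'(x^T\beta^-)(x^T\pi_1)^3\}-(\pi_1^T\Sigma\pi_1)\,\pi_1^TE_x\{k'(x^T\beta^-)x\}\prec\eta^4 .
\]
Here we used (A.15), and the fact that the last factor is a linear form in $U$ with coefficient vector $\Op(\eta^2)$. This proves (A.14).

\emph{Step 3: the second round of replacements.} We have $z^TU\prec\eta^3$ and $A_s(U)=\frac12U^T\nabla A_s(U)\prec\eta^3$. So $T-T^-\prec\eta^3$, and (A.5) gives $T-ET\prec\eta^2$.

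By (A.2), $A_s(U)=E_yA_s(U)+\Op(\eta^4)$. This mean is the same for $y$ and $-y$, because $A_s$ is quadratic and $y$ is centred. In (A.14), replace $v_j$, $v_j^2$ and $\varkappa$ by tame functions of $y^T\lambda^-$, at a cost of $\Op(\eta^4)$. Then (A.12) gives $\Delta_yT\prec\eta^4$. This holds for every pattern of signs. Reversing the signs one at a time, we conclude that
\[
2ET(Z)=ET(Z)-ET(-Z)\prec N\eta^4=\eta^2 .
\]
Hence $T\prec\eta^2$. \eop

\subsection*{A.5. Residuals and anti-concentration}

From now on $\eps$ is random.

\stm{Lemma A7.}\emph{Let $\eps'$ be a fixed sign vector, and let $k_1,\dots,k_N$ be uniformly tame. Then}
\[
A=\sum_i\eps_ik_i\big(r_i(\eps Z),r_i(\eps'Z)\big)\prec\sqrt N .
\]

\pf Since $r(-\eps Z)=r(\eps Z)$, we have $EA=0$. Let $A^{(j)}$ be the sum computed without $(\eps_j,Z_j)$. For each of the two arrays, (A.8) shows that restoring $j$ changes $(r_i)_{i\ne j}$ by $v_jq+\Op(\eta)$ in Euclidean norm. By Taylor's formula, $A-A^{(j)}$ is $\Op(1)$ plus two terms of the form $v_jz^Tq$, where $z$ is free of $Z_j$ and $|z|\prec\sqrt N$. But $z^Tq=-(Bz)^TU\prec1$. Now apply (A.5). \eop

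\stm{Lemma A8.}\emph{For $t\le\Lambda_1$ and each $\zeta>0$, w.o.p.,}
\[
\min\{L_t(Z),d\}=\min\{F_t(Z),d\},\qquad\big|\min\{L_t(Z^\dagger),d\}-\min\{F_t(\eps Z),d\}\big|\le N^\zeta .
\]

\pf Let $F,\beta,v,r$ refer to $\eps Z$, and suppose first that $F\le2d$. Let $s_k$ be the sum of $\eps_iv_i$ over sample $k$. By Lemma A7, $s_k\prec\sqrt N$. For $i$ in sample $k$ we have $\lambda^TZ_i=\eps_i(r_i-a_k)$, so the same lemma gives $\lambda^T\bar Z_k\prec\eta$.

For a lower bound on $L_t(Z^\dagger)$, insert $\beta$ in its dual problem. The arguments $r_i$ become $r_i-\eps_i\lambda^T\bar Z_k$. By Lemma A4, w.o.p.\ they stay in $[1-K,1-1/K]$, where $\psi$ is also the conjugate of $\rho(\cdot-t)$. Weak duality and Taylor's formula give
\[
L_t(Z^\dagger)\ge F+\sum_ks_k\lambda^T\bar Z_k-\Op(N\eta^2)=F-\Op(1).
\]
For an upper bound, split each sample according to the sign of $\eps_i$. W.o.p.\ the four cells have size at least $\tau N/3$. Conditionally on $\eps$, Lemma A1 provides $y$ with zero sum over each cell such that
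\[
\sum_iy_i\eps_iZ_i=\sum_ks_k\bar Z_k,\qquad|y|_\infty\le N^{\zeta/3}\eta .
\]
Then $u+y$ is feasible for $L_t(Z^\dagger)$, and its weights are positive by Lemma A4. Its cost is at most
\[
F+r^Ty+\Lambda|y|^2=F+\sum_ks_k\lambda^T\bar Z_k+\Lambda|y|^2\le F+N^\zeta .
\]

These bounds and Lemma A4 hold w.o.p.\ simultaneously at $t$ and on a grid of mesh $N^{-2}$ in $[0,\Lambda_1]$. For either array, $s\mapsto F_s$ is convex and nonnegative, $F_0=0$, and $F_{\Lambda_1+1}\le N^2$ w.o.p.\ by Lemma A3(i). So $F_s$ changes by at most one between grid points. If $F_t>2d$, there is therefore a grid point $s\le t$ with $3d/2\le F_s\le2d$. We may assume $\zeta<1/4$. The corresponding $L_s$ then exceeds $d$, and so does $L_t$. This proves both assertions. \eop

\stm{Lemma A9.}\emph{Let $\delta=d^{-1/8}$ and $1/\Lambda_1\le t\le\Lambda_1$. Uniformly in $c\in\R$,}
\[
P\{|F_t(\eps Z)-c|\le2\delta\sqrt d\}\prec\delta^{1/3}.
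\]

\pf Choose a set $I$ of $n_I=\lceil\delta^{4/3}N\rceil$ indices in the first sample. We show that $F=F_t(\eps Z)$ is nearly a nondegenerate linear function of the signs in $I$. Let $\partial_i$ take half the difference between the values at $\eps_i=1$ and $\eps_i=-1$.

By (A.10), $\partial_iF\prec\sqrt{d/N}$, and up to $\Op(\omega)$ it is half the difference of two values of $\varphi(\xi,h)$. Deleting a further index $j$ changes $\xi$ by $\Op(\omega)$, by (A.8) and the independence of $Z_i$. It changes $h$ by $\Op(d\eta^3+\eta^2)\prec\omega$, by (A.7) and Lemma A3(iii). Hence $\partial_i\partial_jF\prec\omega$ for $i\ne j$. We next prove that, for each $\zeta>0$,
\[
\sum_{i\in I}(\partial_iF)^2\ge N^{-\zeta}n_Id/N\qquad\text{w.o.p.} \tag{A.17}
\]

Fix signs such that each value occurs at least $n_I/4$ times in $I$, as is the case w.o.p. We have $\sum_{i\le m}v_i=tm$, and $Ev_i$ depends on $i\le m$ only through $\eps_i$. So $Ev_i\ge t$ on a subset $I'\subset I$ of size at least $n_I/4$. For $i\in I'$, delete $i$ and put $z=\eps_iZ_i^T\lambda^-$. By (A.10) and (A.11),
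\[
\eps_i\partial_iF=-Q(z)+\Op(\eta),\qquad Q(z)=\tfrac12\int_0^z\{\bar v(\bar a+s,\bar h)+\bar v(\bar a-s,\bar h)\}\,\mathrm ds .
\]
By (A.9), (A.11) and (A.12), $EQ'(z)=Ev_i+\Op(\eta)\ge t/2$. As $Q'(z)\prec1$, the Cauchy--Schwarz inequality gives $P\{Q'(z)\ge t/4\}\ge N^{-o(1)}$.

We also need a lower bound on $|\lambda^-|$. Let $\Z$ have columns $\eps_kZ_k$. Then $|u|^2\le4K^2u^Tr=4K^2\lambda^T\Z u$. Hence
\[
t\Big|\sum_k\eps_kZ_k\Big|=|\Z u|\le4K^2\|\Z\|^2|\lambda| .
\]
By (A.8), it follows that $|\lambda^-|\ge N^{-\zeta}\sqrt{d/N}$ w.o.p. On that event, C2 bounds the conditional density of $z$ by $\Lambda N^\zeta\sqrt{N/d}$.

Since $|Q''|\le4K^2$, the interval $[-N^\zeta,N^\zeta]$ splits into at most $N^{2\zeta}$ intervals on each of which $Q'$ varies by at most $t/8$. Within $[-N^\zeta,N^\zeta]$, the set where $Q'\ge t/4$ and $|Q|\le s$ thus has length at most $16N^{2\zeta}s/t$. For $s=N^{-6\zeta}\sqrt{d/N}$, the probability that $z$ lies in this set is at most $N^{-2\zeta}$. Also $|z|\le N^\zeta$ w.o.p. As $\zeta$ is arbitrary, $EQ(z)^2\ge N^{-o(1)}d/N$.

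By (A.9), $z=r_i+\bar h\psi'(r_i)-\bar a+\Op(\eta)$. So $Q(z)=g_i(r_i)+\Op(\eta)$ with $g_i$ tame. By Lemma A3(i), the function $\{\sum_{i\in I'}g_i(r_i)^2\}^{1/2}$ has gradient $\Op(1)$ in $Z$. By (A.2) it is within $\Op(1)$ of its $L^2$ norm, which is at least $N^{-o(1)}(n_Id/N)^{1/2}$. Since $n_Id/N\ge d^{5/6}$, (A.17) follows.

Now condition on $Z$ and on the signs outside $I$. The Walsh expansion in the remaining signs is $F=b_0+\sum_{i\in I}b_i\eps_i+R$, where $R$ contains the terms of degree at least two and $b_i$ is the conditional mean of $\partial_iF$. By Parseval's identity,
\[
ER^2+\sum_{i\in I}E(\partial_iF-b_i)^2\le2\sum_{i\ne j\in I}E(\partial_i\partial_jF)^2\prec n_I^2\omega^2\le C\delta^{8/3}d .
\]
So $P(|R|>\delta\sqrt d)\prec\delta^{2/3}$. By (A.17), $\sum_{i\in I}b_i^2\ge N^{-\zeta}\delta^{4/3}d/4$ except with probability at most $N^{2\zeta}\delta^{4/3}$. Also $\max_{i\in I}|b_i|\prec1$. The Berry--Esseen theorem bounds the conditional probability that $\sum_{i\in I}b_i\eps_i$ lies in a given interval of length $6\delta\sqrt d$ by
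\[
C\big(\delta\sqrt d+\max_{i\in I}|b_i|\big)\Big(\sum_{i\in I}b_i^2\Big)^{-1/2}.
\]
Off the exceptional events this is at most $N^\zeta\delta^{1/3}$. \eop

\subsection*{A.6. Proofs of the theorems}

\noindent\emph{Proof of Theorem 1 when $d\ge N^{1/4}$.} Let $\delta=d^{-1/8}$, and suppose first that $t=1/\gamma\in[1/\Lambda_1,\Lambda_1]$. Choose smooth nonincreasing functions $\Phi_-$ and $\Phi_+$ that fall from one to zero on the intervals
\[
[c_\alpha/2-2\delta\sqrt d,\ c_\alpha/2-\delta\sqrt d\,]\quad\text{and}\quad[c_\alpha/2+\delta\sqrt d,\ c_\alpha/2+2\delta\sqrt d\,],
\]
respectively, with $s$th derivatives bounded by $C(\delta\sqrt d)^{-s}$ for $s\le3$. Since $c_\alpha/d\to1$, Lemma A8 shows that w.o.p.
\begin{align*}
\Phi_-(F(Z))&\le1\{\Gamma_0<\gamma\}\le1\{\Gamma_0\le\gamma\}\le\Phi_+(F(Z)),\\
\Phi_-(F(\eps Z))&\le1\{\Gamma^\dagger\le\gamma\}\le\Phi_+(F(\eps Z)). \tag{A.18}
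\end{align*}
By Lemma A9, $E(\Phi_+-\Phi_-)(F(\eps Z))\prec\delta^{1/3}$. Let $\Phi$ be either function.

We compare $Z$ with $\eps Z$ by changing one sign at a time. For the index $i$ being changed, put $f=F-F^-$. Lemma A6 gives $\Delta_{Z_i}f\prec\eta^2$, and (A.10) gives $f\prec\sqrt{d/N}$. By (A.11), $f^2$ is a tame function of $Z_i^T\lambda^-$ up to $\Op(\omega)$. So $\Delta_{Z_i}f^2\prec\omega$ by (A.12). Expanding $\Phi(F^-+f)$ to second order and summing over $i$, we get
\[
E\Phi(F(Z))-E\Phi(F(\eps Z))\prec N\Big\{\frac{\eta^2}{\delta\sqrt d}+\frac{\omega}{\delta^2d}+\frac{(d/N)^{3/2}}{\delta^3d^{3/2}}\Big\}\le3\delta . \tag{A.19}
\]

Next put $\Psi(Z)=E_\eps\Phi(F(\eps Z))$. The gradient of $F(\eps Z)$ in $Z_i$ is $-\eps_iv_i\lambda$. With $\eps'$ an independent copy of $\eps$,
\[
|\nabla\Psi|^2=E_{\eps,\eps'}\Big\{\Phi'(F(\eps Z))\,\Phi'(F(\eps'Z))\,\lambda(\eps Z)^T\lambda(\eps'Z)\sum_i\eps_i\eps_i'v_i(\eps Z)v_i(\eps'Z)\Big\}.
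\]
The sum is $\Op(\sqrt N)$ by Lemma A7. Hence, by (A.2),
\[
\operatorname{Var}\Psi(Z)\prec(\delta^2d)^{-1}(d/N)\sqrt N\le\delta^2. \tag{A.20}
\]
Combining (A.18)--(A.20) gives
\[
E|\hat H(\gamma)-H(\gamma)|+P(\Gamma_0=\gamma)\prec\delta^{1/3}\le N^{-1/96}.
\]
By Lemma A2, $H(1/\Lambda_1)$ and $1-H(\Lambda_1)$ are $O(N^{-1})$. The bound therefore extends to all $\gamma>0$ by the monotonicity of $H$ and $\hat H$. \eop

\noindent\emph{Proof of Theorem 1 when $d<N^{1/4}$.} Let $z$ be either $Z$ or $Z^\dagger$, and let $z_i^\circ$ be $z_i$ minus the mean of its sample. Put $S(z)=\eta\sum z_i$ and $\hat\Sigma=N^{-1}\sum z_i^\circ z_i^{\circ T}$. By (A.2) and Hoeffding's inequality after truncation, w.o.p.
\[
\max_i|z_i^\circ|+|S(z)|\le\Lambda\sqrt d,\qquad\|\hat\Sigma-I\|\le\Lambda d\eta,\qquad|S(Z^\dagger)-S(\eps Z)|\le\Lambda\sqrt d\,\eta .
\]
The same matrix bound holds for $\hat\Sigma_0=N^{-1}\sum Z_iZ_i^T$.

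The least squares solution of the constraints of $L_t(z)$ is $u_i^\circ=-t\eta\,z_i^{\circ T}\hat\Sigma^{-1}S(z)$. If $t|S(z)|\le2\sqrt{c_\alpha}$, then $|u^\circ|_\infty\le\Lambda d\eta$. Every feasible $u$ satisfies $u^Tu^\circ=|u^\circ|^2$. With the conjugate $\rho^*(r)=-r-\log(1-r)$, it follows that
\[
|u^\circ|^2-\sum_i\rho^*(u_i^\circ)\le L_t(z)\le\sum_i\rho(u_i^\circ).
\]
So $2L_t(z)=t^2|S(z)|^2\{1+O(\Lambda d\eta)\}$ for all such $t$. Therefore, w.o.p.,
\[
\sqrt{c_\alpha}\,\Gamma_0=|S(Z)|+O(\Lambda d^{3/2}\eta),\qquad\sqrt{c_\alpha}\,\Gamma^\dagger=|\hat\Sigma_0^{-1/2}S(\eps Z)|+O(\Lambda d^{3/2}\eta).
\]
Bentkus (2005) proved that if independent centred vectors $x_i$ have total covariance $I$, then the normal approximation to their sum has error at most $Cd^{1/4}\sum E|x_i|^3$ on convex sets. Apply this to $S(Z)$, and conditionally on $Z$ to $\hat\Sigma_0^{-1/2}S(\eps Z)$. The square root of a $\chi^2_d$ variable has density at most one. Hence $H(\gamma)$, and $\hat H(\gamma)$ in $L^1$, are within $\Lambda d^{7/4}\eta\le\Lambda N^{-1/16}$ of $P(\chi^2_d\le c_\alpha\gamma^2)$, uniformly in $\gamma$. Both assertions follow. \eop

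\noindent\emph{Proof of Theorem 2.} Let $\gamma_\pm=H^{-1}(1-\alpha\pm2s_N)$. These numbers are positive and finite because $0<\Gamma_0<\infty$ almost surely. By Theorem 1,
\[
0\le H(\gamma_\pm)-(1-\alpha\pm2s_N)\le s_N^2 .
\]
By Theorem 1 and Markov's inequality, with probability at least $1-2s_N$ both values $|\hat H(\gamma_\pm)-H(\gamma_\pm)|$ are at most $s_N$. Then $\hat H(\gamma_-)<1-\alpha\le\hat H(\gamma_+)$, which proves (ii). The coverage probability is $P(\Gamma_0\le\hat\gamma)$ by Lemma 1. It lies between $H(\gamma_-)-2s_N$ and $H(\gamma_+)+2s_N$, which proves (i).

For (iii), we have $\gamma_+\le\Lambda$, by Lemma A2 when $d\ge N^{1/4}$ and by the expansion of $\Gamma_0$ otherwise. Each $\theta\in\mathcal C_{1-\alpha}$ has the form $\hat\theta+\eta V^{1/2}\sum u_iZ_i$ with $\sum\rho(u_i)\le c_\alpha/2$. By (A.1), w.o.p.,
\[
|a^T(\theta-\hat\theta)|\le\eta|u|_1\max_i|a^TV^{1/2}Z_i|\le\Lambda(d\,a^TVa)^{1/2}
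\]
for all such $\theta$. Since $c_\alpha/d$ is bounded away from zero and infinity, (iii) follows from (ii). \eop

\noindent\emph{Proof of Theorem 3.} All statements in this proof hold with probability tending to one. We use two classical facts. First, for $k\ge k'$ and $k\to\infty$, the singular values of a $k\times k'$ standard normal matrix lie between $\sqrt k-\sqrt{k'}-o(\sqrt k)$ and $\sqrt k+\sqrt{k'}+o(\sqrt k)$ (Davidson and Szarek, 2001). Second, a uniformly random subspace of $\R^m$ of dimension at most $(1-c)m$ satisfies $|v|\le C(c)|v|_1/\sqrt m$ for all its elements (Kashin, 1977).

Let $\sigma=1$. Then $\|\U\|\le C\sqrt N$, and the marginal densities are at most one. So (A.6) holds with a constant in place of $\Lambda$, and it gives $s_*\ge1/C$. The proof of Lemma A2 now gives $L_t\le Ct^2d$ for $t\le1/C$. Hence $\Gamma_0\le C$.

For general $\sigma$, rescale the constraints so that the two blocks $\Z_x$ and $\Z_y$ of columns $Z_i$ have $N(0,\sigma^2)$ and $N(0,1)$ entries. Suppose $L_t<\infty$ for some $t$. Split the corresponding feasible vector $(t+u_i)$ into $v_x$ and $v_y$. Then
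\[
\Z_xv_x=-\Z_yv_y,\qquad|v_x|_1\le(t+2)m,\qquad|v_y|\ge t\sqrt n .
\]
The vector $v_x$ lies in $\{v:\Z_xv\in\operatorname{range}\Z_y\}$. This is a uniformly random subspace of $\R^m$ of dimension $N-d$, and $(N-d)/m\to2-2\varrho<1$. So $|v_x|\le C(t+2)\sqrt N$. Since $d/n\to2\varrho>1$, the singular value bounds give
\[
tN/C\le|\Z_yv_y|=|\Z_xv_x|\le C\sigma(t+2)N .
\]
For $\sigma\le1/C$ this implies $t\le C\sigma$, so $\Gamma_0\ge1/(C\sigma)$.

Fix $C$ large enough for both conclusions. If $\gamma(N,c_\alpha)\ge C$, the coverage at $\sigma=1$ is $1-o(1)$. If $\gamma(N,c_\alpha)<2C$, the coverage at $\sigma=1/(2C^2)$ is $o(1)$. One of these cases always occurs. The factor of EEL$_1$ tends to $1+\varrho/2<2C$, so it falls under the second. \eop

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Arlot, S., Blanchard, G., Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 51--82.

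Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49, 311--323.

Bobkov, S. G., Chistyakov, G. P., G\"otze, F. (2020). Poincar\'e inequalities and normal approximation for weighted sums. \emph{Electron. J. Probab.} 25.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2061--2076.

Chen, B., Pan, G., Yang, Q., Zhou, W. (2015). Large dimensional empirical likelihood. \emph{Statist. Sinica} 25, 1659--1677.

Chen, S. X., Peng, L., Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.

Cui, X., Li, R., Yang, G., Zhou, W. (2020). Empirical likelihood test for a large-dimensional mean vector. \emph{Biometrika} 107, 591--607.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

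El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170, 95--175.

El Karoui, N., Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19(5), 1--66.

Hjort, N. L., McKeague, I. W., Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

Jing, B.-Y. (1995). Two-sample empirical likelihood method. \emph{Statist. Probab. Lett.} 24, 315--319.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 334--351.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper 4.

Lahiri, S. N., Mukhopadhyay, S. (2012). A penalized empirical likelihood method in high dimensions. \emph{Ann. Statist.} 40, 2511--2540.

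Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 491--523.

Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. \emph{Ann. Statist.} 16, 1696--1708.

Liu, Y., Zou, C., Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. \emph{Statist. Probab. Lett.} 78, 548--556.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Montanari, A., Saeed, B. (2022). Universality of empirical risk minimization. \emph{Proceedings of the 35th Conference on Learning Theory}.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.

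Shen, X., Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.

Tsao, M., Wu, F. (2013). Empirical likelihood on the full parameter space. \emph{Ann. Statist.} 41, 2176--2196.

Wagner, U., Welzl, E. (2001). A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.} 26, 205--219.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.} 14, 1261--1295.

Wu, F., Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.

Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

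\endgroup
\end{document}
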